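# Greedy Opportunistic Scheduling in Two-Cell Systems: A Short Proof of Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the ARQ based two-cell scheduling problem of Murugesan and Schniter, in which the channels are independent, positively correlated ON/OFF Markov chains with a common transition matrix. Their main theorem concerns asymmetric cooperation: when the leading cell schedules greedily, as is optimal for that cell, greedy scheduling within each user group of the other cell maximizes the sum throughput. We give a short, self-contained proof for any number of users, any initial beliefs and any horizon. The advantage of serving one user first rather than another is concave in the belief of the first user, so its sign need only be checked at two points. One point is settled by symmetry and the other by starting a round robin one step late. The interchange inequalities of earlier proofs are not needed.

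# 1 Introduction

A base station that learns its channels only through ARQ feedback makes two choices whenever it schedules a user: it chooses a chance of delivering a packet, and it chooses which channel to observe. The *greedy policy* ignores the second consideration and serves the user whose channel is most likely to be ON. For independent, identical, positively correlated two-state Markov channels, this policy is nevertheless optimal in an isolated cell.

Murugesan and Schniter [1] carried this result to two cells coupled by *cell breathing*, a protocol under which one cell serves a near user whenever the other serves a far user. Their main optimality theorem [1, Proposition 3] treats asymmetric cooperation, where cell 1 schedules greedily for its own benefit and cell 2 accommodates it. Each group in cell 2 is then served at irregularly spaced times. The substance of the theorem is that the greedy policy remains optimal on such a *sporadic time axis*. The proof in [1] expands differences of rewards over channel states and extracts a sufficient condition. It verifies that condition with a sample path bound imported from the single-cell literature, which we now review.

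Koole, Liu and Righter [2] gave conditions for greedy optimality, using linearity of the value function in each belief. Zhao, Krishnamachari and Liu [3] showed that the greedy policy is a round robin and proved it optimal for two channels. Javidi et al. [4] treated more channels by convexity methods, under restrictions on the parameters. Ahmad et al. [5] proved optimality for any number of positively correlated channels. They introduce the reward of a round robin as a polynomial in an arbitrarily ordered list of beliefs and bound the effect of rotating the list by a coupling. They then prove, by further inductions, an inequality for interchanging adjacent entries, with a separate argument at the head of the list. Repeated interchanges sort the list and give the theorem. The extensions to several simultaneous transmissions [6, 7] and to multi-state channels [8] follow the same plan, with the rotation and interchange inequalities proved together. Liu, Weber and Zhao [9] obtain greedy optimality for identical arms in a class of bandits with resets.

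This raises a question: *Can greedy optimality be proved without the interchange inequalities?*

We show that it can. Let $Q_i$ be the best reward obtainable when user $i$ is served first. In the belief of user $i$, the function $Q_i$ is affine and every other $Q_j$ is convex. Hence $Q_i-Q_j$ is concave, and it vanishes when the two beliefs agree. It therefore suffices to consider a user $i$ who is *certainly* ON. In that case we can collect the sure packet and then run the competing round robin one step late, which never produces more failures.

This reduction to a certainly ON user is our contribution. It replaces the reward polynomials, the interchange inequalities and the sorting step of [5–8], as well as the sufficient condition of [1]. The only statement about expected rewards that we prove by induction is greedy optimality itself. The other ingredients are known. Convexity in the belief goes back to Smallwood and Sondik [10], and the round robin structure is from [3] and [1]. Our Lemma 1 follows the conditioning idea of [1, Lemma 1], and our Lemma 2 is a short form of the coupling in [5, Lemma 3]. We prove all of these below. Our comparison of proofs is with [1] and [5–8]; the descriptions of [2] and [9] rest on their abstracts, and that of [4] on the account in [5].

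Section 2 sets up the problem. Section 3 proves the main theorem and the companion results of [1] on fixed breathing patterns and multiple carriers. Section 4 shows that the theorem's premise, that cell 1 schedules greedily, cannot be dropped.

# 2 Problem Setup

## 2.1 Channel Model

Each of two cells contains a nonempty group of near users and a nonempty group of far users. Time is divided into control intervals $1,2,\dots$, which we number forwards. In each interval the channel of a user is ON (1) or OFF (0). The channels are independent Markov chains with arbitrary initial ON probabilities and common transition probabilities

$$p=\Pr(\text{ON}\mid\text{previously ON}),\qquad r=\Pr(\text{ON}\mid\text{previously OFF}).$$

As in [1], we assume $p\ge r$ throughout. The map

$$T(x)=r+(p-r)x,$$

which advances an ON probability by one interval, is then nondecreasing.

## 2.2 Scheduling Problem

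In every interval each base station serves one of its users. Cell breathing requires that one of the two served users be near and the other far. A served user returns an ACK (feedback 1) if its channel is ON and a NACK (feedback 0) otherwise. No other channel information is available.

## 2.3 Formal Problem Definition

*Scheduling policy*: A rule for choosing users from past actions and feedback. It may use a random seed that is independent of the channels.

*Belief values*: The belief $\pi(i)$ is the conditional probability that the channel of user $i$ is currently ON. At the end of an interval, the belief of each served user is replaced by its feedback, and then $T$ is applied to all beliefs.

*Greedy policy*: A policy is greedy within a set $G$ of users if, whenever it serves a member of $G$, it chooses one with the largest belief in $G$. Ties may be broken arbitrarily.

*Reward and sum throughput*: Each ACK earns one unit. Let $V_H$ be the expected reward of the two cells over the first $H$ intervals. The sum throughput is $\lim_{H\to\infty}V_H/H$. We compare policies for every $H$, so our conclusions also hold with $\liminf$ or $\limsup$ in place of the limit.

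*Single-group problem*: There are $n$ users, and exactly one is served at each of the deterministic times $t_1<\dots<t_m$, called a sporadic time axis. The channels are independent, with ON probabilities $\pi\in[0,1]^n$ at $t_1$. The aim is to maximize the expected number of ACKs. If user $j$ is served at $t_k$ and returns $f$, the beliefs at $t_{k+1}$ are

$$\pi'(j)=T^{d}(f),\qquad \pi'(i)=T^{d}(\pi(i))\quad(i\ne j),\qquad d=t_{k+1}-t_k, \tag{1}$$

where $\pi$ now denotes the beliefs at $t_k$. The feedback concerns one channel only, so the channels remain conditionally independent. What remains is thus a single-group problem on $t_{k+1},\dots,t_m$ with initial beliefs $\pi'$.

# 3 Optimality of the Greedy Policy

## 3.1 When the Cells Cooperate Asymmetrically

Under asymmetric cooperation, base station 1 uses only the history of its own cell and may serve any of its users. Base station 2 must serve the opposite group. It may use the past feedback of both cells and the current choice of base station 1. In the model of [1], base station 1 acts for its own cell and adopts the policy $\hat{\mathfrak A}$ that is greedy within the whole of cell 1. We write $\hat{\mathfrak A}^f$ and $\hat{\mathfrak A}^n$ for greedy scheduling within the far and near groups of cell 2.

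We first reduce the system to single-group problems.

**Lemma 1.** *Fix a horizon and a set $G$ of users, at most one of whom is served per interval. Let $Z$ consist of the random seeds and the complete trajectories of all channels outside $G$. Suppose that, under a given joint policy, the set of intervals in which $G$ is served is a function $\mathbf t(Z)$ of $Z$. Then, conditionally on $Z$, the decisions within $G$ form a policy for the single-group problem on $\mathbf t(Z)$. This policy is greedy if the joint policy is greedy within $G$.*

*Proof.* The channels in $G$ are independent of $Z$, so conditioning fixes the axis without changing their law. Once $Z$ is fixed, all actions and all feedback from outside $G$ can be computed, interval by interval, from the earlier feedback of $G$. Hence the decisions within $G$ depend only on that feedback. Between consecutive services of $G$, the beliefs of its users evolve by (1), so the two meanings of greedy agree. □

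We now fix a single-group problem. Given an ordered list of the users, the associated *round robin* serves the head of the list. It keeps that user at the head after an ACK and moves it to the tail after a NACK. It has the following property.

**(R)** *If the users behind the head are initially listed in nonincreasing order of belief, the round robin is greedy at $t_2,\dots,t_m$.*

Indeed, the update (1) first gives the served user the value 1 if it stays at the head, or the value 0 if it goes to the tail. In either case the whole list is now sorted. Applying the nondecreasing map $T^d$ keeps it sorted, and the same reasoning applies at every later step.

**Lemma 2.** *Run two round robins with the same initial list on the same channel realization, one starting at $t_1$ and the other at $t_2$. At every time, the late one has received no more NACKs than the early one.*

*Proof.* This holds just after $t_1$, when the late one has received none. Each count grows by at most one per step, so the late count could overtake the early count only from a tie. But a round robin that has received $c$ NACKs serves the user $c$ places after the initial head, counted cyclically. At a tie, both therefore serve the same user, receive the same feedback and remain tied. □

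The next lemma is the central step.

**Lemma 3.** *In the single-group problem with $p\ge r$, every greedy policy is optimal, for every $n$, every axis $t_1<\dots<t_m$ and every $\pi\in[0,1]^n$.*

*Proof.* We use induction on $m$, the case $m=0$ being trivial. Randomized policies are mixtures of deterministic ones, so it suffices to consider the finitely many maps from feedback strings to users. Let $Q_j$ be the largest expected reward among those that serve $j$ first. By the induction hypothesis, $Q_j$ is attained by serving $j$ and continuing greedily. It remains to show that, for $i\neq j$,

$$\pi(i)\ge\pi(j)\quad\Longrightarrow\quad Q_i\ge Q_j. \tag{2}$$

Regard $Q_i$ and $Q_j$ as functions of $x=\pi(i)$, with the other beliefs fixed.

*The difference $Q_i-Q_j$ is concave.* The expected reward of a fixed policy is affine in $x$, as one sees by conditioning on the state of channel $i$ at $t_1$. Thus $Q_j$ is a maximum of affine functions and is convex. On the other hand,

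$$Q_i(x)=xA+(1-x)B,$$

where $A$ and $B$ are the best expected total rewards given that user $i$ returns an ACK or a NACK at $t_1$. These do not depend on $x$, because (1) overwrites the belief of the served user. So $Q_i$ is affine.

*The difference is zero at $x=\pi(j)$.* Exchanging the names of $i$ and $j$ then leaves the problem unchanged.

*The difference is nonnegative at $x=1$.* By (R) and the induction hypothesis, $Q_j(1)$ is attained by a round robin with head $j$. Consider the policy that serves $i$ at $t_1$ and starts this same round robin at $t_2$. Its first transmission succeeds with probability one. By Lemma 2, it receives no more NACKs in its $m$ transmissions than the round robin started at $t_1$. Hence $Q_i(1)\ge Q_j(1)$.

A concave function that is nonnegative at both ends of $[\pi(j),1]$ is nonnegative throughout. This proves (2). □

We can now prove the main theorem, Proposition 3 of [1].

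**Proposition 4.** *Assume $p\ge r$ and asymmetric cooperation. For all group sizes, initial beliefs and horizons $H$:*

1. *$\hat{\mathfrak A}$ maximizes the expected reward of cell 1.*
2. *For every fixed policy of base station 1, $\{\hat{\mathfrak A}^f,\hat{\mathfrak A}^n\}$ maximizes the expected reward of cell 2.*

*Consequently, in the system of [1], where base station 1 adopts $\hat{\mathfrak A}$, the policy $\{\hat{\mathfrak A},\hat{\mathfrak A}^f,\hat{\mathfrak A}^n\}$ maximizes $V_H$ for every $H$ and maximizes the sum throughput.*

*Proof.* Part 1 is Lemma 3 on the axis $1,\dots,H$.

For part 2, let $G$ be either group of cell 2. The intervals in which $G$ is served are determined by the channels and the seed of cell 1, whatever base station 2 does. Lemma 1 therefore applies, with the same axis $\mathbf t(Z)$ for all policies of base station 2. By Lemma 3, greedy scheduling within $G$ maximizes the expected reward from $G$ given $Z$, and hence also unconditionally. The policy $\{\hat{\mathfrak A}^f,\hat{\mathfrak A}^n\}$ attains this maximum for both groups, so it maximizes their sum.

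Finally, base station 2 has no effect on the reward of cell 1, so the same policy maximizes $V_H$. It does not depend on $H$. Dividing by $H$ and letting $H\to\infty$ gives the last assertion. □

## 3.2 When the Breathing Pattern is Fixed

Suppose now that the base stations share all feedback and decide jointly, but that the intervals in which each cell serves its far group are prescribed in advance. The next two statements are Proposition 4 and Corollary 5 of [1].

**Proposition 5.** *If $p\ge r$ and the breathing pattern is fixed, greedy scheduling within each of the four groups maximizes $V_H$ for every $H$ and maximizes the sum throughput.*

*Proof.* Each group is served on a deterministic axis. Apply Lemmas 1 and 3 to each group, take expectations and add. □

**Corollary 6.** *Let $p\ge r$. Suppose each user is permanently assigned to one of several orthogonal carriers, so that every carrier has only near users in one cell and only far users in the other. If each carrier serves one user per cell in each interval, then greedy scheduling on each carrier in each cell is optimal.*

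*Proof.* Repeat the preceding proof, with $G$ ranging over the sets of users that share a cell and a carrier. □

# 4 The Role of Greedy Scheduling in Cell 1

Proposition 4, like the argument in [1], takes base station 1 to schedule greedily. One might ask whether $\{\hat{\mathfrak A},\hat{\mathfrak A}^f,\hat{\mathfrak A}^n\}$ remains optimal when base station 1 may change its policy to help cell 2. The following example, which is not needed for Section 3, shows that it need not.

Let $p=3/4$ and $r=1/4$, so that $T^d(x)=\frac12+2^{-d}(x-\frac12)$. Give each cell five near and five far users. In cell 2, let all initial beliefs be $1/2$. In cell 1, let them be distinct numbers in $[31/64,1/2]$, with near and far users alternating in the sorted list. No ties ever occur in cell 1, so $\hat{\mathfrak A}$ is the round robin on this list. Every NACK in cell 1 then makes both cells change group. All greedy policies in cell 2 earn the same expected reward, so we take them to be round robins too.

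*Throughput of the greedy policy.* Consider a round robin on a fixed axis, with initial beliefs at most $1/2$. After any NACK, all its beliefs are again at most $1/2$. The success probabilities $u,u'$ at consecutive service times $d$ apart therefore satisfy

$$u'\le u\,T^d(1)+\tfrac12(1-u)=\tfrac12+2^{-d-1}u.$$

Thus every success probability is at most $2/3$, and it is at most $7/12$ if the group was not served in the preceding interval.

These bounds apply to cell 1 as a whole and, conditionally on the channels of cell 1, to each group of cell 2. In each interval cell 1 receives a NACK with probability at least $1/3$, and cell 2 must then change group. The sum throughput is therefore at most

$$\frac23+\left(\frac23\cdot\frac23+\frac13\cdot\frac7{12}\right)=\frac{47}{36}.$$

*A better joint policy.* Let cell 1 run a round robin on its near users only, and cell 2 on its far users only. After a NACK, the next user has either never been served or last returned a NACK at least five intervals before its new turn. Its belief is at least $T^5(0)=31/64$ in both cases. Hence, in each cell,

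$$u'\ge\tfrac34u+\tfrac{31}{64}(1-u),$$

which gives $\liminf u\ge31/47$. The sum throughput is at least $62/47$, which exceeds $47/36$.

# 5 Conclusion

For independent, identical, positively correlated ON/OFF channels, greedy optimality on a sporadic time axis follows from the concavity of one function and its values at two points. Conditioning then gives the optimality results of [1] for asymmetric cooperation with a greedy leading cell, for fixed breathing patterns and for fixed carrier assignments. The conditioning step needs the service times of a group to be independent of that group's channels. It therefore does not cover unconstrained symmetric cooperation, and we make no claim about the indexability conjecture that [1] poses for that case.
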